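# Correlated daily baselines can force nearly linear regret in bandits with zero-inflated count outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health outcomes move with daily circumstances that an app does not record. We ask whether the $\tilde O(d\sqrt T)$ regret stated by X. Liu et al. (2023) for zero-inflated Poisson (ZIP) bandits survives when an unobserved baseline, drawn afresh each day, enters both components of the model. It does not. With bounded features, parameters and Poisson rates, the minimax regret over baseline laws and finite intervention sets is $T\exp\{-\Theta(\log T/\log(e+d/\log T))\}$, up to a factor $O(\log^2T)$. It is therefore $T^{1/2+o(1)}$ if $d=o(\log T)$, and $T^{1-o(1)}$ if $d/\log T\to\infty$. The lower bound uses many interventions and a baseline law that depends on $T$, and it holds even when that law is known. For a known law, the rate $\tilde O(d\sqrt T)$ returns if the two baselines are independent or the structural zeros are labelled. We also show that the ordinary ZIP model with a small known exposure $\lambda_0$ can force regret $\Omega(d^{7/6}\sqrt{\lambda_0T})$ when $d^{7/3}\le\lambda_0T\le\lambda_0^{-7/6}$, whereas $\tilde O(d\sqrt{\lambda_0T})$ is attainable for Poisson outcomes.

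## 1. Introduction

Mobile health (mHealth) apps repeatedly choose which support to offer, and often judge the choice by a count such as the number of screens viewed. Most of these counts are zero. X. Liu et al. (2023) accordingly combine Thompson sampling (TS) with count regressions, including the zero-inflated Poisson (ZIP) model of Lambert (1992). For $d$ features, $K$ interventions and $T$ decisions, they give Bayesian regret bounds of order $\tilde O(d\sqrt T)$ and frequentist bounds of order $\tilde O(d\sqrt{T\log K})$. These orders are the same with and without zero inflation.

For simpler outcomes, such guarantees have been improved in two directions. In linear bandits, action centering tolerates an unmodelled baseline shared by all interventions (Greenewald et al., 2017), and the rate $\tilde O(d\sqrt T)$ remains attainable (Krishnamurthy, Wu and Syrgkanis, 2018). In Poisson and other generalized linear bandits, the leading regret term scales with the standard deviation of the outcome, which is small when events are rare (Lee, Yun and Jun, 2024; S. Liu et al., 2024).

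Less is known under zero inflation. Wei et al. (2023) obtain $\tilde O(d\sqrt T)$ regret in a model whose nonzero component never produces a zero, so that the origin of each zero is observed. To our knowledge, the available lower bounds are inherited from linear and generalized linear bandits (Dani, Hayes and Kakade, 2008; Kim, Lee and Yun, 2026), and do not exceed $d\sqrt T$ for bounded parameters. Larger lower bounds are known for polynomial and ridge rewards (Huang et al., 2021; Rajaraman et al., 2024) and for unknown links (Dey, Bhore and Ghosh, 2026). From the work on polynomial rewards we borrow the idea of hiding one good action among about $d^k$ others. In a ZIP model, however, both links are fixed and monotone, and the shape of the count distribution carries information beyond its mean.

This article shows that neither improvement extends in general to ZIP outcomes. Our main result determines the minimax regret under daily baselines, up to constants in an exponent and a logarithmic factor. It excludes every bound of the form $\mathrm{poly}(d,\log K)\,T^{1-c}$, $c>0$, that is uniform over baseline laws. Our second result excludes a uniform bound $\tilde O(d\sqrt{\lambda_0T})$ in the ordinary, correctly specified ZIP model with exposure $\lambda_0$. Both lower bounds use large intervention sets and apply to every algorithm.

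Section 2 motivates the model, and Section 3 sets it up. Section 4 constructs the hard instances. Section 5 states the regret bounds, and Section 6 discusses their scope. All proofs are in the Supplement.

## 2. Motivating Example: Daily Variation in Engagement

In the Drink Less trial analysed by X. Liu et al. (2023), the outcome is the number of screen views in the hour after a notification decision. A zero can mean that the user was unreachable, or that a reachable user viewed nothing. The data do not say which.

The simulations in that paper create overdispersion by multiplying the Poisson mean by a random daily factor. The circumstances behind this factor may also affect whether the user is reachable. Correlated random effects in the two components are a standard offline device (Min and Agresti, 2005), and such dependence is known to confound selection with amount (Heckman, 1979). We study its cost for online learning when the app chooses among many messages described by features.

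## 3. Preliminaries

### 3.1. Notations and Problem Setup

Write $\sigma(x)=1/(1+e^{-x})$ and $[n]=\{1,\dots,n\}$. Throughout, $d\ge2$ and $T\ge12$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

On day $t$ the algorithm sees a context $X_t$, taken from an arbitrary fixed sequence. It selects $A_t$ from a set $\mathcal A$ of $K$ interventions with features $\phi(a,X_t)\in\mathbb R^d$. An unobserved *baseline* $(\lambda_t,\xi_t)$ is drawn from a law $Q$, independently of $A_t$ and the past. Put

$$\mu_t=\lambda_t\exp\{\phi(A_t,X_t)^\top\beta^*\},\qquad p_t=\sigma\{\xi_t+\phi(A_t,X_t)^\top\gamma^*\}.$$

Given these, $Z_t\sim\mathrm{Bernoulli}(p_t)$. The outcome $Y_t$ is zero if $Z_t=1$ and is $\mathrm{Poisson}(\mu_t)$ otherwise. Only $Y_t$ is observed, unless we say that the zeros are *labelled*, in which case $Z_t$ is observed too.

**Assumption 1.** $\|\phi(a,X_t)\|\le1$, $\|\beta^*\|\le1$ and $\|\gamma^*\|\le1$.

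**Assumption 2.** $Q$ is a law on $[0,1]\times[-\infty,\infty)$.

Assumption 1 is that of X. Liu et al. (2023). Assumption 2 gives $\mu_t\le e$, and replaces their bound on the outcome itself. Their ZIP model is the case $(\lambda_t,\xi_t)\equiv(1,0)$. Taking $\xi_t\equiv-\infty$ removes zero inflation.

### 3.2. Performance Metrics

At linear predictors $b=\phi^\top\beta^*$ and $g=\phi^\top\gamma^*$, the expected outcome is

$$m(b,g)=e^b\,\mathbb E_Q[\lambda\,\sigma(-\xi-g)].$$

Let $m_t(a)$ be its value for intervention $a$ on day $t$, and let $\eta^*=(\beta^*,\gamma^*)$.

**Definition 3.1 (Frequentist and Bayesian regret).** The frequentist regret is $\mathcal R(T,\eta^*)=\sum_{t\le T}\mathbb E[\max_am_t(a)-m_t(A_t)]$. Its average under a prior on $\eta^*$ is $\mathcal R_{\rm Bayes}(T)$.

The comparator, like the algorithm, does not see the daily baseline.

**Definition 3.2 (Minimax regret).** $\mathcal R^*(d,T)$ is the supremum, over finite intervention sets and feature sequences, of $\inf_{\rm algorithms}\sup_{Q,\eta^*}\mathcal R(T,\eta^*)$, subject to Assumptions 1–2.

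## 4. The Hard Instances

### 4.1. Exchanging the Two Kinds of Zero

Let both components be driven by one latent variable, uniform on a long interval. At the left end the Poisson mean is negligible, and at the right end a structural zero is almost certain. Shifting the variable moves probability from one end to the other. This exchanges one kind of zero for the other and is almost invisible. The next result lets us add a visible effect at one chosen shift.

Put $\ell(w)=\sigma(-w/2)$.

**Proposition 4.1.** *Let $N$ be holomorphic near the strip $|\operatorname{Im}z|\le\pi$, real on $\mathbb R$, and bounded by $1$ in modulus on the strip. Define*

$$q_g(w)=\ell(w)+N(g)\,\ell(w)\{1-\ell(w)\}.$$

*There are probability densities $f(\xi\mid v)$, jointly continuous in $(\xi,v)$, such that*

$$\int\sigma(-\xi-g)\,f(\xi\mid v)\,d\xi=q_g(v+g)\qquad\text{for all }v,g\in\mathbb R.$$

For $N=0$, this is a translate of a bridge distribution of Wang and Louis (2003).

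Now fix $1\le k<d$ with $12^k\le T$, and set

$$K=\binom dk,\qquad M=10\log T,\qquad \varepsilon=\min\Big\{12^{-k},\ \frac M{12}\sqrt{K/T}\Big\},$$

$$N_0(z)=\prod_{j=0}^{k-1}\tanh\frac{z-j/k}{4},\qquad N(z)=\varepsilon\,\frac{N_0(z)}{N_0(1)}.$$

We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. Since $\tanh x\ge0.97x$ on $[0,1/4]$, we also have $N_0(1)\ge(0.97/4)^kk!/k^k\ge12^{-k}$. So $N$ satisfies the conditions of Proposition 4.1.

**Instance A.** Draw $V$ uniformly from $I=[M-M^2,M]$, put $\lambda=e^{V/M-1}$, and draw $\xi$ from $f(\cdot\mid V)$. This defines $Q$. The interventions are the $k$-subsets $a\subset[d]$, with $\phi(a)=\mathbf 1_a/\sqrt k$. For a uniformly random $k$-subset $\theta$, let

$$\gamma^*=\mathbf 1_\theta/\sqrt k,\qquad\beta^*=\gamma^*/M.$$

Assumptions 1–2 hold. Here $g=|a\cap\theta|/k$, so $N(g)=\varepsilon$ if $a=\theta$ and $N(g)=0$ otherwise.

### 4.2. Rare Events with a Constant Baseline

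Suppose instead that $(\lambda_t,\xi_t)\equiv(\lambda_0,0)$. This is ordinary ZIP regression with offset $\log\lambda_0$, and

$$\log m(b,g)=\log\lambda_0+b-\rho(g),\qquad\rho(g)=\log(1+e^g).$$

For small $\lambda_0$, the outcome law depends on little besides $m$. We can no longer shape the function $\rho$, but a cubic curve can meet its graph at seven equally spaced parameter values.

**Proposition 4.2.** *For every sufficiently small $\delta>0$, there are polynomials $G,B$ of degree at most three, with $|G(0)|\le0.88$, $B(0)=0$ and all other coefficients $O(\delta)$, such that*

$$B(j)-\rho(G(j))+\rho(G(0))$$

*is zero for $j=0,\dots,6$ and lies in $[c\delta^7,C\delta^7]$ for $j=7$.*

**Instance B.** Let $d\ge512$, $n=\lfloor(d/64)^{1/3}\rfloor$ and $\mathcal A=[n]^7$. Use one intercept coordinate, and one coordinate for each pair $(S,z)$ with $S\subset[7]$, $1\le|S|\le3$ and $z\in[n]^S$. There are $63$ such sets $S$, and at most $64n^3\le d$ coordinates in all. The vector $\phi(a)$ has intercept $0.9$, entry $1/20$ at each $(S,a_S)$, and zeros elsewhere.

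For a polynomial $u(j)=\sum_{i=0}^3u_i\binom ji$, let $v_\theta(u)$ have intercept $u_0/0.9$, entry $20u_{|S|}$ at each $(S,\theta_S)$, and zeros elsewhere. Then

$$\phi(a)^\top v_\theta(u)=u(\#\{i:a_i=\theta_i\}).$$

Draw $\theta$ uniformly from $[n]^7$, and set $\gamma^*=v_\theta(G)$ and $\beta^*=v_\theta(B)$. Assumption 1 holds for small $\delta$, because $0.81+63/400<1$ and $0.88<0.9$.

## 5. Regret Analysis

We first bound the regret under daily baselines from both sides. We then identify conditions that restore the usual rate, and finally turn to rare events. Assumptions 1–2 are in force throughout.

**Theorem 5.1.** *Let $1\le k<d$, $T\ge12^k$ and $K=\binom dk$. On Instance A, every algorithm, even one that knows $Q$ and the prior, satisfies*

$$\mathcal R_{\rm Bayes}(T)\ge\frac1{2000}\min\left\{\frac{12^{-k}\,T}{\log^2T},\ \frac{\sqrt{KT}}{\log T}\right\}.$$

For fixed $k$, $d\ge12$ and $T=d^k$, Theorem 5.1 gives regret at least $c_kT/\log^2T$ with $K\le T$. Since $k$ is arbitrary, no bound $\mathrm{poly}(d,\log K)\,T^{1-c}$ holds uniformly in $Q$, for TS or any other strategy. The proof is in Section S1.1.

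**Theorem 5.2.** *For every integer $k\ge0$, there is an algorithm that does not know $Q$ and satisfies*

$$\mathcal R(T,\eta^*)\le C\left\{\binom{d+k}k\sqrt T\log^2T+2^{-k}T\right\}.$$

The proof is in Section S2.1. Choosing $k$ in the two theorems, as in Section S2.2, gives our main conclusion.

**Corollary 5.3.** *Let $\kappa=\log T/\log(e+d/\log T)$. Then*

$$\frac{c\,T}{\log^2T}\,e^{-C\kappa}\ \le\ \mathcal R^*(d,T)\ \le\ C\,T\,e^{-c\kappa}.$$

*Moreover, as $T\to\infty$:*

1. *If $d/\log T\to0$, then $\mathcal R^*(d,T)=T^{1/2+o(1)}$.*
2. *If $d/\log T\to x\in(0,\infty)$, then eventually $T^{1/2+c_x}\le\mathcal R^*(d,T)\le T^{1-c_x}$ for some $c_x>0$.*
3. *If $d/\log T\to\infty$, then $\mathcal R^*(d,T)=T^{1-o(1)}$.*

*All these statements also hold if $Q$ is revealed to the algorithm.*

For known $Q$, the difficulty requires both dependence and unlabelled zeros.

**Theorem 5.4.** *Suppose that $Q$ is known, and that either (a) $\lambda_t$ and $\xi_t$ are independent, or (b) the zeros are labelled. Then some algorithm satisfies*

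$$\mathcal R(T,\eta^*)\le Cd\sqrt T\log T.$$

*The bound improves to $C(d\sqrt{\lambda_0T}\log T+1)$ if $\lambda_t\equiv\lambda_0$ and either $\xi_t\equiv-\infty$, or $\xi_t\equiv0$ with labelled zeros.*

Case (a) includes every model without zero inflation. The proof is in Section S2.3. The last theorem shows that the improved bound fails for ordinary ZIP outcomes.

**Theorem 5.5.** *Let $d\ge512$, $0<\lambda_0\le1$ and $d^{7/3}\le\lambda_0T\le\lambda_0^{-7/6}$. On Instance B with a suitable $\delta$, which has $K\le d^{7/3}$ interventions, every algorithm satisfies*

$$\mathcal R_{\rm Bayes}(T)\ge c\,d^{7/6}\sqrt{\lambda_0T}.$$

The proof is in Section S1.2.

**Remark 5.1.** Take $\lambda_0=d^{-3}$ and $T=d^6$. The worst-case regret is $O(d^{5/2}\log d)$ for Poisson outcomes or labelled zeros, and $\Omega(d^{8/3})$ for ZIP outcomes.

## 6. Discussion

Without zero inflation, a daily baseline only rescales the mean. With it, an intervention can change both linear predictors while leaving the outcome distribution almost unchanged. A model with $2d$ bounded parameters can then be about as hard as $\binom dk$ unrelated interventions. Theorem 5.4 suggests a remedy at the design stage, namely recording whether the user was reachable.

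These are worst-case results. The law in Instance A depends on $T$ and is strongly dispersed: $\log\lambda$ ranges over an interval of length $10\log T$, and $\xi$ has spread of order $\log^2T$. Both instances have many interventions, so they do not describe a two-arm trial such as Drink Less. They limit extensions of the bounds of X. Liu et al. (2023) and do not contradict those bounds. We have not determined the constants in the exponent of Corollary 5.3, and we do not claim that the exponent $7/6$ is optimal.

# Supplement

## S1. Bayesian Regret Lower Bounds

Both proofs use a version of the testing argument of Auer et al. (2002).

**Lemma S1.1.** *Let $\theta$ be uniform on $\mathcal A$, with $K\ge2$. Under $\theta$, let intervention $a$ have outcome law $P_{\theta,a}$, and let the mean of intervention $\theta$ exceed all other means by at least $\Delta$. Suppose there are laws $P'_{\theta,a}$ and $P_0$ such that, for all $\theta$ and $a$,*

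$$\mathrm{TV}(P_{\theta,a},P'_{\theta,a})\le\frac1{8T},\qquad\frac1K\sum_{\theta'}\mathrm{KL}(P_0\,\|\,P'_{\theta',a})\le\frac1{32T}.$$

*Then every algorithm has $\mathcal R_{\rm Bayes}(T)\ge\Delta T/4$.*

### S1.1. Proof of Theorem 5.1

Put $\mu(w)=e^{w/M-1}$, and consider an intervention with $\phi^\top\gamma^*=g\in[0,1]$. Given $V=v$, its Poisson mean is $\mu(v+g)$. By Proposition 4.1, $\mathbb P(Z=0\mid V=v)=q_g(v+g)$. Its outcome law is therefore given by

$$P^{g}(y)=\frac1{M^2}\int_{I+g}q_g(w)\,e^{-\mu(w)}\frac{\mu(w)^y}{y!}\,dw,\qquad y\ge1.$$

Define $\bar P^{g}$ by integrating over $I$ instead, with the remaining mass at zero.

**Bounding the boundary effect.** The intervals $I$ and $I+g$ differ only within $[M-M^2,M-M^2+1]$ and $[M,M+1]$. On the first, $\mu\le2e^{-M}$ and $q_g\le1$. On the second, $\mu\le2$ and $q_g\le2e^{-M/2}$. Since $e^{-M/2}=T^{-5}$,

$$\sum_{y\ge1}y\,|P^{g}(y)-\bar P^{g}(y)|\le\frac{8T^{-5}}{M^2}.\tag{S1}$$

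This bounds both the total variation distance and the difference of the means. It is less than $1/(8T)$.

**Bounding the information.** For $a\ne\theta$ we have $N(g)=0$, so $\bar P^{g}$ equals $P_0:=\bar P^{0}$. For $a=\theta$ we have $g=1$ and

$$q_1=\ell+\varepsilon\ell(1-\ell)\ge\ell,\qquad1-q_1=(1-\ell)(1-\varepsilon\ell)\ge(1-\ell)/2.$$

Revealing $w$ and $Z$ can only increase the divergence. Using $\mathrm{KL}\le\chi^2$ and $\ell(1-\ell)=-2\ell'$, we get

$$\mathrm{KL}(P_0\,\|\,\bar P^{1})\le\frac1{M^2}\int_I\frac{\varepsilon^2\ell^2(1-\ell)^2}{q_1(1-q_1)}\le\frac{4\varepsilon^2}{M^2}\le\frac K{36T}.$$

For each $a$, only the term $\theta'=a$ contributes to the average in Lemma S1.1. Both displayed conditions of the lemma therefore hold.

**Bounding the gap.** The mean of $\bar P^{1}$ exceeds that of $P_0$ by

$$\frac\varepsilon{M^2}\int_I\ell(1-\ell)\mu\ \ge\ \frac\varepsilon{eM^2}\int_0^M\ell(1-\ell)\ =\ \frac{\varepsilon\{1-2\ell(M)\}}{eM^2}\ \ge\ \frac\varepsilon{3M^2}.$$

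Since $T\ge12^k$ and $M\ge12$, we have $\varepsilon\ge1/T$. Twice the bound in (S1) is thus at most $\varepsilon/(12M^2)$, and we may take $\Delta=\varepsilon/(4M^2)$. Lemma S1.1 gives $\mathcal R_{\rm Bayes}(T)\ge\varepsilon T/(16M^2)$. Substituting $\varepsilon$ and $M$ completes the proof. ∎

### S1.2. Proof of Theorem 5.5

Here $K=n^7$ lies in $[cd^{7/3},d^{7/3}]$. Set $\delta^{14}=c_0K/(\lambda_0T)\le c_0$, where $c_0$ is a small absolute constant. Let $P_j$ be the outcome law when $a$ and $\theta$ agree in $j$ positions. Let $r_j$ be the logarithm of the ratio of its mean to that of $P_0$. By Proposition 4.2, $r_j=0$ for $j\le6$ and $r_7\in[c\delta^7,C\delta^7]$.

A ZIP law with mean $m$ and Poisson rate $\mu$ gives $y\ge1$ the probability $me^{-\mu}\mu^{y-1}/y!$. The linear predictors of $P_j$ and $P_0$ lie in $[-1,1]$ and differ by $O(\delta)$. Hence

$$|P_j(1)-P_0(1)|\le C\lambda_0(r_j+\lambda_0\delta),\qquad|P_j(y)-P_0(y)|\le\delta\,\frac{(C\lambda_0)^y}{y!}\quad(y\ge2).$$

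Summing these bounds gives $|P_j(0)-P_0(0)|\le C(\lambda_0r_j+\lambda_0^2\delta)$. Also $P_j(0)\ge c$, and $P_j(y)\ge(c\lambda_0)^y/y!$ for $y\ge1$. Therefore

$$\mathrm{KL}(P_0\,\|\,P_j)\le\sum_y\frac{\{P_0(y)-P_j(y)\}^2}{P_j(y)}\le C(\lambda_0r_j^2+\lambda_0^2\delta^2).$$

For fixed $a$ and uniform $\theta$, we have $\mathbb P(j\ge1)\le7/n$ and $\mathbb P(j=7)=1/K$. So $T$ times the average divergence is at most

$$CT\Big(\frac{\lambda_0\delta^{14}}K+\frac{\lambda_0^2\delta^2}n\Big)=C\big\{c_0+c_0^{1/7}\lambda_0(\lambda_0T)^{6/7}\big\}\le C(c_0+c_0^{1/7}).$$

This is at most $1/32$ for small $c_0$. Apply Lemma S1.1 with $P'=P$ and $\Delta=c\lambda_0\delta^7$. It gives $\mathcal R_{\rm Bayes}(T)\ge c\sqrt{K\lambda_0T}$. ∎

## S2. Frequentist Regret Bounds

We use the standard elliptical potential inequality. If $\|x_t\|\le1$, $\alpha\ge1$ and $V_t=\alpha\,\mathrm{Id}+\sum_{i<t}x_i\otimes x_i$, then

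$$\sum_{t\le T}\|x_t\|_{V_t^{-1}}\le\sqrt{2T\log\det(V_{T+1}/\alpha)}.\tag{S2}$$

### S2.1. Proof of Theorem 5.2

Choose $L=\lceil C\log T\rceil$ so that $\mathbb E(Y_t-L)_+\le1/T$. Replacing $Y_t$ by $\min(Y_t,L)$ changes the regret by at most $2$.

**Linearizing the mean.** The capped outcome has mean

$$F(b,g)=\mathbb E_Q[\sigma(-\xi-g)\,r(\lambda e^b)],\qquad r(\mu)=\sum_y\min(y,L)\,e^{-\mu}\mu^y/y!.$$

For complex arguments, $|r(\mu)|\le|\mu|e^{2|\mu|}$, and $|\sigma(z)|\le1/\sin3$ when $|\operatorname{Im}z|\le3$. So $F$ is holomorphic on $|b|,|g|<3$ and bounded there by an absolute constant. Its Taylor coefficients satisfy $|F_{ij}|\le C3^{-i-j}$.

In the Hilbert space $\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}$, define

$$x(\phi)=\big(2^{-n-1}\phi^{\otimes n}\big)_n,\qquad\vartheta=\Big(2^{n+1}\sum_{i+j=n}F_{ij}\,\beta^{*\otimes i}\otimes\gamma^{*\otimes j}\Big)_n.$$

Then $\|x(\phi)\|\le1$, $\|\vartheta\|\le C$, and the capped mean equals $\langle x(\phi),\vartheta\rangle$.

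**Applying optimism.** We use the following confidence bound (Abbasi-Yadkori, 2012; Whitehouse, Wu and Ramdas, 2023). For predictable features in a separable Hilbert space and conditionally $L$-sub-Gaussian noise, the ridge estimator with penalty $\alpha$ satisfies

$$\|\hat\vartheta_t-\vartheta\|_{V_t}\le\sqrt\alpha\,\|\vartheta\|+L\sqrt{\log\det(V_t/\alpha)+2\log T}$$

for all $t$, with probability at least $1-1/T$. Following Whitehouse, Wu and Ramdas, we let the penalty grow with $T$:

$$\Gamma=D\log(1+T)+2^{-k}\sqrt T/L,\qquad\alpha=L^2\Gamma,\qquad D=\binom{d+k}k.$$

Split the Gram matrix of the chosen features into the contributions of degrees $n\le k$ and $n>k$. The first has rank at most $D$ and trace at most $T$. The second has trace at most $4^{-k}T$. Hence

$$\log\det(V_{T+1}/\alpha)\le D\log(1+T)+4^{-k}T/\alpha\le\Gamma.$$

The confidence radius is thus at most $CL\sqrt\Gamma$. Select the intervention with the largest upper confidence bound. On the confidence event, the regret on day $t$ is at most $CL\sqrt\Gamma\,\|x_t\|_{V_t^{-1}}$. By (S2), the total is at most $CL\Gamma\sqrt T$, which is the claimed bound. The failure event contributes $O(1)$. ∎

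### S2.2. Proof of Corollary 5.3

Write $x=d/\log T$.

**Lower bound.** If $x\le144$, then $\kappa\ge c\log T$, and Theorem 5.1 with $k=1$ suffices. Otherwise take $k=\lceil\log T/\log x\rceil\le1+C\kappa$. Either $k=1$ or $k\le2\log T/\log x$. In both cases $12^k\le T$ and $k\le\log T<d$. Moreover $\binom dk\ge(d/k)^k\ge x^k\ge T$. Theorem 5.1 then gives $c\,12^{-k}T/\log^2T$.

**Upper bound.** Take $k=\lfloor c_0\kappa\rfloor$ with $c_0<1/2$. The function $s\mapsto s\log\{e(1+d/s)\}$ is increasing, and at $s=k\ge1$ it bounds $\log\binom{d+k}k$. Evaluating it at $s=c_0\kappa$ gives

$$\log\binom{d+k}k\le Cc_0\log(1/c_0)\log T\le\tfrac14\log T$$

for small $c_0$. Theorem 5.2 gives $C(T^{3/4}\log^2T+2^{-k}T)$. This is at most $CTe^{-c\kappa}$, because $\kappa\le\log T$.

**The three regimes.** These bounds prove part 3 and the upper bound in part 2. For part 1, use $k=1$ in Theorem 5.1 and $k=\lceil\log T\rceil$ in Theorem 5.2. With the latter choice,

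$$\log\binom{d+k}d\le d\log\{e(1+k/d)\}=o(\log T).$$

For the lower bound in part 2, use $k=\lfloor\min\{d/2,(\log T)/10\}\rfloor$ in Theorem 5.1. Then $12^{-k}\ge T^{-1/4}$, and $\binom dk\ge2^k$ is at least a fixed positive power of $T$.

Theorem 5.1 allows $Q$ to be known, and Theorem 5.2 does not use it. This proves the last assertion. ∎

### S2.3. Proof of Theorem 5.4

Take two points $(b,g),(b',g')\in[-1,1]^2$. In this section, $\Delta$ denotes the difference of a quantity between them. Let $\mathsf H$ be the Hellinger distance between the two observation laws, normalized by $\mathsf H^2=1-\sum\sqrt{PP'}$.

**Lemma S2.1.** *Let $Q$ be known. Suppose that $w_1,w_2,s\in[0,1]$ satisfy, for all such pairs,*

$$\mathsf H\ge c\,(w_1|\Delta b|+w_2|\Delta g|),\qquad|\Delta m|\le Cs\,(w_1|\Delta b|+w_2|\Delta g|).$$

*Then some algorithm has $\mathcal R(T,\eta^*)\le C(sd\sqrt T\log T+1)$.*

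We verify these conditions in each case. We may assume $m(0,0)>0$, since otherwise the regret is zero. By Cauchy–Schwarz, every statistic $U$ satisfies

$$|\Delta\,\mathbb EU|\le2\mathsf H\sqrt{\mathbb EU^2+\mathbb E'U^2}.\tag{S3}$$

Put $\Psi(g)=\mathbb E_Q\,\sigma(-\xi-g)$. The functions $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz. So each of $m$, $\Psi$ and $|\Psi'|$ varies by at most a constant factor on the square.

**Independent baselines.** The first two factorial moments are $m_j=\mathbb E[\lambda^j]\,e^{jb}\,\Psi(g)$, $j=1,2$. Since $\mu_t\le e$, we have $\mathbb EY^2\le Cm_1$ and $\mathbb E\{Y(Y-1)\}^2\le Cm_2$. With $w_1=m(0,0)$, Jensen's inequality gives $m_j\ge cw_1^2$. Thus (S3) yields

$$\mathsf H\ge cw_1\,|j\,\Delta b+\Delta\log\Psi|,\qquad j=1,2.$$

It follows that $\mathsf H\ge cw_1(|\Delta b|+|\Delta\log\Psi|)$. Also $|\Delta m|\le Cw_1(|\Delta b|+|\Delta\log\Psi|)$. The lemma applies with $w_2=w_1|\Psi'(0)|/\Psi(0)$ and $s=1$.

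**Labelled zeros.** Take $w_1=m(0,0)$, $w_2=|\Psi'(0)|$ and $s=1$. We have $\partial_bm=m$ and $|\partial_gm|\le Cw_2$. This gives the second condition, and also

$$w_1|\Delta b|\le C(|\Delta m|+w_2|\Delta g|).$$

Applying (S3) to $Y$ and to $Z$ bounds both terms on the right by $C\mathsf H$, which gives the first condition.

**Constant exposure.** In both cases, (S3) applied to $Y$ gives $\mathsf H\ge c\sqrt{\lambda_0}\,|\Delta\log m|$. Take $w_1=s=\sqrt{\lambda_0}$. If $\xi\equiv-\infty$, then $\Delta\log m=\Delta b$, and we take $w_2=0$. If $\xi\equiv0$ with labelled zeros, then also $\mathsf H\ge c|\Delta g|$ and $|\Delta\log m-\Delta b|\le|\Delta g|$, and we take $w_2=1$. ∎

## S3. Technical Lemmas

### S3.1. Proof of Proposition 4.1

The argument is Stieltjes inversion in logarithmic coordinates. Fix $v$, and let $F(z)=q_z(v+z)$. This function is holomorphic near the strip, because the poles of $\ell$ are the odd multiples of $2\pi i$.

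Integrate $F(z)/(1-e^{g-z})$ around the strip. Its only pole there is $z=g$, with residue $F(g)$. It decays exponentially at both ends: $F$ does so on the right, while on the left $F$ is bounded and the denominator grows. On $z=x\pm i\pi$, the factor $1/(1-e^{g-z})$ equals $\sigma(x-g)$. Since $F(\bar z)=\overline{F(z)}$, we obtain

$$F(g)=\int\sigma(x-g)\Big\{-\frac1\pi\operatorname{Im}F(x+i\pi)\Big\}\,dx.$$

Define $f(\xi\mid v)=-\pi^{-1}\operatorname{Im}F(-\xi+i\pi)$. With $u=e^{(v-\xi)/2}$, the value of $\ell$ at $v-\xi+i\pi$ is $1/(1+iu)$. At this point,

$$-\operatorname{Im}\ell=\frac u{1+u^2}=|\ell(1-\ell)|.$$

As $|N|\le1$, it follows that $f\ge0$. Finally, $F(g)\to1$ as $g\to-\infty$, so monotone convergence gives $\int f=1$. ∎

### S3.2. Proof of Proposition 4.2

Consider $\psi(t)=\rho(g_0+t+at^2/2+bt^3/6)$, where $g_0,a,b$ are now real unknowns. We first find a nondegenerate solution of $\psi^{(4)}(0)=\psi^{(5)}(0)=\psi^{(6)}(0)=0$.

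**Computing the derivatives.** Put $w=1-2\sigma(g_0)$ and $R_j=\rho^{(j)}(g_0)/\rho''(g_0)$. Then $R_3=w$, and $R_{j+1}=wR_j-\frac12(1-w^2)\,dR_j/dw$. Hence

$$R_4=\tfrac{3w^2-1}2,\quad R_5=3w^3-2w,\quad R_6=\tfrac{15w^4-15w^2+2}2,\quad R_7=\tfrac{45w^5-60w^3+17w}2.$$

By Faà di Bruno's formula, the ratios $E_j=\psi^{(j)}(0)/\rho''(g_0)$ are

$$\begin{aligned}
E_4&=4b+3a^2+6aw+R_4,\\
E_5&=10ab+(10b+15a^2)w+10aR_4+R_5,\\
E_6&=10b^2+(60ab+15a^3)w+(20b+45a^2)R_4+15aR_5+R_6,\\
E_7&=(70b^2+105a^2b)w+(210ab+105a^3)R_4+(35b+105a^2)R_5+21aR_6+R_7.
\end{aligned}$$

Set $y=6a+2w$ and $J=3+w^2$. The equation $E_4=0$ reads $48b=2J-y^2-8yw$. Substituting for $a$ and $b$ gives the polynomial identities

$$\begin{aligned}
144E_5&=8w(9-w^2)-5y(y^2+6J),\\
1152E_6&=3(35y^4+140Jy^2-4J^2)+144(16w+20y)E_5,\\
1152E_7&=-35wy^4+140(1-w^2)y^3-840w(1+w^2)y^2\\
&\quad+(1512+1680w^2-1400w^4)y-260w^5+2120w^3-2052w.
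\end{aligned}$$

**Solving the equations.** With $\zeta=y/\sqrt J$, the equations $E_5=E_6=0$ become

$$35\zeta^4+140\zeta^2-4=0,\qquad S(w):=\frac{w(9-w^2)}{J^{3/2}}=\frac58\,\zeta(\zeta^2+6).$$

The first has the simple root $\zeta=(12/\sqrt{35}-2)^{1/2}=0.1684\ldots$. The right side of the second is then $0.6346\ldots$. We have $S(0.40)<0.630$ and $S(0.41)>0.642$, and $S'(w)=27(1-w^2)/J^{5/2}>0$. So there is a solution with $0.40<w<0.41$ and $0<y<0.3$.

The system is triangular in $\zeta,w,b$, with a nonzero derivative at each step. Its Jacobian is therefore nonsingular. At the solution, $|g_0|=\log\frac{1+w}{1-w}<0.872$, and

$$1152E_7<140(0.3)^3+\{1512+1680(0.41)^2\}(0.3)+2120(0.41)^3-2052(0.4)<-100.$$

**Separating the nodes.** The divided difference $\psi[0,\delta,\dots,j\delta]$ is smooth in $(g_0,a,b,\delta)$, and equals $\psi^{(j)}(0)/j!$ at $\delta=0$. By the implicit function theorem, for small $\delta$ we can move $(g_0,a,b)$ by $O(\delta)$ so that it vanishes for $j=4,5,6$.

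Let $\Pi$ be the cubic interpolating $\psi$ at $0,\delta,2\delta,3\delta$. Its coefficients are bounded as $\delta\to0$. By Newton's formula, $\Pi$ also agrees with $\psi$ at $4\delta,5\delta,6\delta$, and

$$\Pi(7\delta)-\psi(7\delta)=-7!\,\delta^7\,\psi[0,\delta,\dots,7\delta]=\{-\rho''(g_0)E_7+o(1)\}\,\delta^7.$$

Take $G(j)=g_0+\delta j+a(\delta j)^2/2+b(\delta j)^3/6$ and $B(j)=\Pi(\delta j)-\psi(0)$. ∎

### S3.3. Proof of Lemma S1.1

Let $\mathbb P_\theta$, $\mathbb P'_\theta$ and $\mathbb P_0$ be the laws of the whole interaction under the three families of outcome laws. By the chain rule, the average over $\theta$ of $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_\theta)$ is at most $1/32$. Pinsker's and Jensen's inequalities bound the average of $\mathrm{TV}(\mathbb P_0,\mathbb P'_\theta)$ by $1/8$. Coupling day by day gives $\mathrm{TV}(\mathbb P_\theta,\mathbb P'_\theta)\le1/8$.

Let $U_\theta$ be the fraction of days on which $\theta$ is chosen. These fractions sum to one, so

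$$\frac1K\sum_\theta\mathbb E_\theta U_\theta\le\frac1K+\frac14\le\frac34.$$

Every other choice costs at least $\Delta$. ∎

### S3.4. Proof of Lemma S2.1

We use optimistic maximum likelihood, as in Q. Liu et al. (2023). Let $\Theta$ be a $T^{-2}$-net of the parameter set, with $\Lambda:=\log(T|\Theta|)\le Cd\log T$. The mean is $C$-Lipschitz in $(b,g)$, and so is the observation law in total variation. We may therefore assume $\eta^*\in\Theta$, at a cost $O(1)$ in expected regret.

Each day, retain the $\eta\in\Theta$ whose log-likelihood is within $\Lambda$ of the maximum. Select the intervention and retained parameter with the largest mean.

Let $L_t(\eta)$ be the likelihood ratio of $\eta$ to $\eta^*$ before day $t$. Let $\mathsf H_i(\eta)$ be the Hellinger distance between their observation laws on day $i$. Both

$$L_t(\eta)\qquad\text{and}\qquad\sqrt{L_t(\eta)}\,\exp\Big\{\sum_{i<t}\mathsf H_i^2(\eta)\Big\}$$

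are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, with probability at least $1-2/T$ both stay below $e^\Lambda$ for all $t$ and $\eta$.

On this event $\eta^*$ is always retained, and every retained $\eta=(\beta,\gamma)$ satisfies $\sum_{i<t}\mathsf H_i^2(\eta)\le3\Lambda/2$. Write $\phi_i=\phi(A_i,X_i)$ and $V_t=\mathrm{Id}+\sum_{i<t}\phi_i\phi_i^\top$. The first condition of the lemma gives

$$w_1^2\|\beta-\beta^*\|_{V_t}^2+w_2^2\|\gamma-\gamma^*\|_{V_t}^2\le C\Lambda.$$

By optimism and the second condition, the regret on day $t$ is at most $Cs\sqrt\Lambda\,\|\phi_t\|_{V_t^{-1}}$. Sum this using (S2) and $\log\det V_{T+1}\le d\log(1+T)$. The failure event contributes $O(1)$. ∎
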